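# A Resampling Barrier for High-dimensional $m$-dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bong, Kuchibhotla and Rinaldo bootstrap sums of $m$-dependent vectors over hyper-rectangles at nearly the rate $n^{-1/2}$, by solving a $p\times p$ semidefinite program. We determine how much of this accuracy resampling can retain. We work with non-degenerate stationary Gaussian data with bounded marginal and long-run variances, take $m\le n^{1/3}$ and $p\ge n$, and put $\varepsilon=m^{3/2}\log p/n$. Consider bootstraps that generate each coordinate by a common, possibly nonlinear, rule from that coordinate's series, external randomness and a shared data-dependent parameter. If this parameter indexes a class of VC dimension at most $v$, where $1\le v\le p^{1-\gamma}/n$ for a fixed $\gamma>0$, the best worst-case error has exact order $\min\{1,\varepsilon^{2/5}\log p\}$. Without the restriction, the exact order is $\min\{1,\varepsilon^{1/2}\log p\}$. Hence, for fixed $m$ and $n^{2/7}\ll\log p\ll n^{1/3}$, projection is uniformly consistent, while no block, multiplier or eigenvalue-corrected lag-window bootstrap is. For $m=1$ and $p/n$ above a constant, we also show that arbitrary reweighting of the observations has optimal error $\min\{n^{-2/5},p^{1/4}n^{-3/4}\}$, up to a factor $\log^{3/2}p$.

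## 1. Introduction

Since Chernozhukov, Chetverikov and Kato (2013), the bootstrap has been a standard tool for simultaneous inference on many means. Let $S=n^{-1/2}\sum_{i=1}^nX_i$ for centered vectors $X_i\in\mathbb R^p$, and let $\mathcal R_p$ be the class of hyper-rectangles. The error of a bootstrap replicate $\tilde Y$ is
$$
\mu(\tilde Y)=\sup_{A\in\mathcal R_p}\left|\mathbb P(S\in A)-\mathbb P(\tilde Y\in A\mid X_1,\dots,X_n)\right|.
$$
For independent, bounded and non-degenerate summands, attaching Gaussian weights to the observations gives an error of order $\log^{3/2}p/\sqrt n$, up to a factor $\log n$ (Chernozhukov, Chetverikov and Koike, 2023).

Bong, Kuchibhotla and Rinaldo (2023), henceforth BKR, recover the rate $n^{-1/2}$ under $m$-dependence and fourth moments. Their procedure does not resample. It projects an unbiased covariance estimate onto the positive semidefinite cone in the entrywise maximum norm, and then draws a Gaussian vector. Their analysis of the projection calls for $p^2n$ iterations on $p\times p$ matrices. They motivate it by the slow rates of existing block schemes.

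This leaves open whether a better resampling scheme could do as well. Such a scheme might use non-Gaussian weights, fit the weights to the data, or correct each coordinate for bias. We show that none of these devices suffices. On the Gaussian class of Section 2.1, with $m\le n^{1/3}$ and $p\ge n$, the optimal errors, capped at one, are
$$
\underbrace{\ \log p\left(\frac{m^{3/2}\log p}{n}\right)^{2/5}}_{\text{bootstraps of complexity }1\le v\le p^{1-\gamma}/n}
\qquad\text{and}\qquad
\underbrace{\ \log p\left(\frac{m^{3/2}\log p}{n}\right)^{1/2}}_{\text{all bootstraps}}. \tag{1.1}
$$
Complexity is defined in Definition 2.1. It measures how far the replicate of one coordinate can be adjusted using the other coordinates. We note four points.

- The first rate in (1.1) is the main result. Its lower bound holds with probability tending to one, under a single distribution for which $S$ is exactly Gaussian.
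- The gap affects consistency. For fixed $m$, the two critical dimensions are $\log p\asymp n^{2/7}$ and $\log p\asymp n^{1/3}$.
- The examples satisfy the assumptions of BKR, so the lower bounds apply in their setting. The upper bounds are proved only for our Gaussian class.
- For weighted sums of the observations and $m=1$, we locate the onset of the barrier. Up to logarithms, the optimal error passes from $n^{-1/2}$ at $p\asymp n$ to $n^{-2/5}$ at $p\asymp n^{7/5}$.

The usual bias–variance calculation does not apply here, because the replicate need not be Gaussian, linear in the data, or even integrable. We use the abundance of coordinates instead. Rejection sampling selects coordinates whose observed series appear to have more independent noise than they do. Jensen's inequality then forces the bootstrap to order two families of rectangles in one way, while their true probabilities are ordered in the other.

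Section 2 states the main results, Section 3 treats weighted bootstraps, and Section 4 discusses limitations. Section 5 proves the main lower bound. The remaining proofs are in the appendices.

### 1.1 Related work

The exponent $2/5$ has a classical origin. A lag-window estimator with a non-negative spectral window has bias of at best second order, so its root mean squared error is typically no better than $n^{-2/5}$; see Parzen (1957) and Andrews (1991). This limitation concerns a prescribed quadratic form in the data. The Bartlett estimator of Newey and West (1987) and the ordinary block bootstrap of Künsch (1989) are slower. The tapered block bootstrap (Paparoditis and Politis, 2001) and the dependent wild bootstrap (Shao, 2010) attain this variance rate.

In fixed dimension the limitation is easily avoided. Politis (2011) uses a flat-top window and corrects the eigenvalues afterwards, with no loss in rate. Our results show that this remedy stops working in high dimensions.

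Upper bounds for high-dimensional time series are due to Zhang and Cheng (2014), Zhang and Wu (2017), Chang, Chen and Wu (2024) and BKR, among others. Kojevnikov and Song (2021) prove impossibility results caused by large dependent clusters, whereas our barrier is present at $m=1$. Chen and Cherapanamjeri (2023) quantify the cost of a structural restriction, affine equivariance, in robust mean estimation. We know of no earlier lower bound for a class of dependent-data bootstraps as broad as the one below.

Two ingredients of the proof are familiar. For approximate rejection and importance sampling, see Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023). Our use of Jensen's inequality is a comparison of positively dependent variables with a common marginal, in the manner of Tong (1989).

## 2. Optimal bootstrap rates for $m$-dependent Gaussian samples with non-degenerate covariances

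### 2.1 Setting and Assumptions

Let $X_1,\dots,X_n$ be a segment of a centered stationary Gaussian sequence. Write $\Gamma(h)=\mathbb E[X_{i+h}X_i^\top]$ and $f(\omega)=\sum_h\Gamma(h)e^{-\mathrm ih\omega}$. The class $\mathcal G_{m,p}$ consists of the laws with $\Gamma(h)=0$ for $|h|>m$ and
$$
f(\omega)\succeq I_p\quad\text{for all }\omega, \tag{MIN-SP}
$$
$$
\Gamma_{jj}(0)\le4,\quad f_{jj}(0)\le4\quad\text{for all }j. \tag{MAX-VAR}
$$
By (MIN-SP), the covariance matrix of the whole sample dominates the identity, and so do its Schur complements. Thus Assumptions (MIN-VAR), (MIN-EV) and (VAR-EV) of BKR hold with $\sigma_{\min}=\underline\sigma=1$.

Throughout,
$$
1\le m\le n^{1/3},\qquad p\ge n,\qquad \varepsilon=\frac{m^{3/2}\log p}{n}.
$$
The letters $c,C$ denote positive absolute constants, and a subscript $\gamma$ allows dependence on $\gamma$. The sample size $n$ is larger than a constant, which may depend on $\gamma$ where $\gamma$ appears. The norm $\|\cdot\|_\infty$ is entrywise.

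We have $S\sim N(0,\Sigma)$ with $\Sigma=\sum_h(1-|h|/n)\Gamma(h)$, and
$$
\Sigma\succeq I_p,\qquad \max_j\Sigma_{jj}\le12,\qquad m^2/n\le n^{-2/15}\min\{1,\varepsilon^{2/5}\}. \tag{2.1}
$$

A *bootstrap* is any randomized map from the data to a vector $\tilde Y\in\mathbb R^p$. All spaces are standard Borel and all maps are Borel, so the suprema below are universally measurable. Write $x_j=(X_{1j},\dots,X_{nj})\in\mathbb R^n$ for the series of coordinate $j$.

**Definition 2.1.** Let $v\ge1$. A bootstrap has *complexity at most $v$* if
$$
\tilde Y_j=\psi(x_j,U_j,\xi,\theta),\qquad j=1,\dots,p,
$$
where:

1. $\xi,U_1,\dots,U_p$ and the data are mutually independent, and the $U_j$ have a common law;
2. $\theta\in\Theta$ is an arbitrary function of the data, $\xi$ and $U_1,\dots,U_p$;
3. for each value of $\xi$ and each $t\in\mathbb R$, the sets $\{(x,u):\psi(x,u,\xi,\vartheta)\le t\}$, $\vartheta\in\Theta$, form a class of VC dimension at most $v$.

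Here $\xi$ is shared randomness, $U_j$ is private randomness, and $\theta$ carries what is learned from the other coordinates. The following schemes are covered.

**(E1)** Block, stationary, tapered, block multiplier and dependent wild bootstraps, as well as subsampling, need no $\theta$, so $v=1$. This remains true if each coordinate is centered, studentized, prewhitened, bias-corrected or assigned a block length using its own series.

**(E2)** Choosing among $T\ge2$ schemes of type (E1) on the basis of all the data gives $v\le\log_2T$.

**(E3)** Any replicate $\sum_iw_iX_i$, with an arbitrary conditional law of $w$ given the data, has $\psi=\langle w,x\rangle$ and $v\le n+1$. Adding independent isotropic Gaussian noise gives $v\le n+2$. This includes Gaussian sampling from any lag-window estimator whose eigenvalues are truncated below at zero or at a positive level.

### 2.2 Main Results

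**Theorem 2.2.**

(a) *Fix $\gamma\in(0,1)$. There is a law in $\mathcal G_{m,p}$, depending only on $n,m,p,\gamma$, under which every bootstrap of complexity at most $v$, with $1\le v\le p^{1-\gamma}/n$, satisfies*
$$
\mu(\tilde Y)\ge c_\gamma\min\{1,\varepsilon^{2/5}\log p\}
$$
*with probability at least $1-p^{-\gamma/5}$.*

(b) *A tapered block multiplier bootstrap, which has complexity at most one, satisfies $\mu(\tilde Y)\le C\varepsilon^{2/5}\log p$ with probability at least $1-1/p$ under every law in $\mathcal G_{m,p}$.*

The next result gives the benchmark without restrictions. For $m=1$, its upper bound is essentially that of BKR.

**Theorem 2.3.**

(a) *For every bootstrap there is a law in $\mathcal G_{m,p}$ under which $\mu(\tilde Y)\ge c\min\{1,\varepsilon^{1/2}\log p\}$ with probability at least $1/2$.*

(b) *The projection of BKR, applied to the unbiased estimator (A.2), gives a Gaussian bootstrap with $\mu(\tilde Y)\le C\varepsilon^{1/2}\log p$ with probability at least $1-1/p$ under every law in $\mathcal G_{m,p}$.*

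Taking $\gamma=1/4$ separates the two classes of procedures.

**Corollary 2.4.** *Fix $m$, and suppose that $\log p/n^{2/7}\to\infty$ and $\log p/n^{1/3}\to0$. The projection bootstrap is consistent, uniformly over $\mathcal G_{m,p}$. There is a sequence of laws in $\mathcal G_{m,p}$ under which every sequence of bootstraps of complexity at most $\sqrt p$ has $\mu(\tilde Y)\ge c$ with probability tending to one.*

### 2.3 Comparisons with the existing literature

#### 2.3.1 Independent summands

For bounded independent summands with standardized coordinates, the Gaussian approximation error has sharp order $\log^{3/2}p/\sqrt n$, even for singular covariances (Chernozhukov, Chetverikov, Kato and Koike, 2026a). Lopes and Masini (2026) obtain nearly $n^{-1/2}$ rates for the multiplier bootstrap without covariance restrictions. That bootstrap has complexity one. Theorem 2.2 shows that, with this complexity, its rate cannot be extended even to non-degenerate Gaussian data with $m=1$.

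#### 2.3.2 $m$-dependent summands

BKR report the rate $n^{-1/8}$ for the block scheme of Zhang and Cheng (2014), and argue that schemes modeled on HAC estimation are suboptimal. Theorem 2.2 gives the exact extent of this loss on $\mathcal G_{m,p}$, for a much larger family of schemes.

Corollary 3.2 of BKR has a covariance estimation term of order $m^{3/2}/\sqrt n$, up to logarithms. Theorem 2.3 shows that on $\mathcal G_{m,p}$ the exponent of $m$ can be lowered to $3/4$ and no further. We make no such improvement for the non-Gaussian or non-stationary data that they also cover.

## 3. Weighted bootstraps in moderate dimensions

Call a bootstrap *weighted* if $\tilde Y=\sum_iw_iX_i$, where the conditional law of $w\in\mathbb R^n$ given the data is arbitrary. When $p\le n$ this is no restriction, since non-degenerate Gaussian data span $\mathbb R^p$. Theorem 2.2 applies once $p$ exceeds a power of $n$ larger than two. The next theorem covers the range in between as well. Put
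$$
r_{n,p}=\min\{n^{-2/5},\ p^{1/4}n^{-3/4}\}.
$$

**Theorem 3.1.** *Let $m=1$. There is an absolute constant $K$ such that the following hold for $p\ge Kn$.*

(a) *There is a law in $\mathcal G_{1,p}$ and an event of probability at least $1-e^{-n}$ on which every weighted bootstrap has $\mu(\tilde Y)\ge c\,r_{n,p}$. This remains true if the coordinates of $\tilde Y$ are multiplied by arbitrary positive random factors.*

(b) *There is a weighted bootstrap with $\mu(\tilde Y)\le C\,r_{n,p}\log^{3/2}p$ with probability at least $1-2/p$ under every law in $\mathcal G_{1,p}$.*

Part (a) allows the weights and factors to be chosen with full knowledge of the distribution. The procedure in (b) is the projection of BKR, restricted to matrices whose range lies in the span of the data. For $n\ll p\ll n^{7/5}$, that span has enough spare directions to cancel the bias of blocks of length $\sqrt{p/n}$.

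## 4. Discussion

The projection step of BKR is needed for more than positive semidefiniteness. Any procedure that matches its accuracy in very high dimensions must let the coordinates interact extensively. Procedures that do so, such as thresholding a covariance estimate or fitting a sparse vector autoregression, are not constrained by our theorem unless they have a representation of low complexity.

The rectangles in the proof of Theorem 2.2(a) depend on the sample. This is legitimate for the uniform error $\mu$, which is the quantity that BKR bound. We prove nothing about one rectangle fixed in advance, or about coverage error, and the optimal powers of $\log p$ for those criteria may be smaller. We also leave open the logarithmic factor in Theorem 3.1 and its version for growing $m$.

## 5. Proof techniques

This section proves Theorem 2.2(a). Its three lemmas are proved in Appendix B.

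### 5.1 Three kinds of clusters

Let $F_M(\omega)=|M^{-1}\sum_{a=1}^Me^{\mathrm ia\omega}|^2$. With $M=\lceil m/2\rceil$, define
$$
\zeta=(1-F_{M+1})(1+MF_M).
$$
This is a non-negative trigonometric polynomial of degree at most $m$. It vanishes at zero and its mean is at most $2$. Let $D$ be the covariance matrix of $n$ consecutive terms of a sequence with spectral density $\zeta$, and put $\tau=\mathbf 1^\top D\mathbf 1/n$.

**Lemma 5.1.** *There is $c_0>0$ such that, for $|\omega|\le\pi$,*
$$
\zeta(\omega)\ge c_0\min\{1,m^3\omega^2\},\qquad \zeta(\omega)\ge c_0\,mF_M(\omega)\min\{1,m^2\omega^2\}.
$$
*Moreover $\tau\le4m^2/n$. For $0<\delta\le c_0$, the matrix $D$ has at most $1+Cn\sqrt\delta/m^{3/2}$ eigenvalues below $\delta$.*

Thus noise with covariance $D$ barely affects the sum, although it is visible in most other directions. Set
$$
q=1+64/\gamma,\qquad \delta=a_\gamma\min\{1,\varepsilon^{2/5}\},\qquad R=(\delta I-D)_+,
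$$
where the subscript denotes the positive part of a symmetric matrix. Then $R$ commutes with $D$, and $D+R\succeq\delta I$.

For small $a_\gamma$, Lemma 5.1 gives $\|R\|_F^2\le a_\gamma^2+Ca_\gamma^{5/2}\log p$. Using also (2.1), we can fix $a_\gamma\le\min\{c_0,1/10\}$ so that
$$
\|R\|_{\rm op}\le\frac1{2q},\qquad \|R\|_F^2\le\frac{\log p}{q^2},\qquad \tau\le\frac\delta2. \tag{5.1}
$$

A *cluster* is a family of series $x_j=y+e_j$. The common part $y$ and the individual parts $e_j$ are independent centered Gaussian vectors in $\mathbb R^n$. We use three kinds.

| Kind | $\operatorname{Var}(y)$ | $\operatorname{Var}(e_j)$ |
|---|---|---|
| Type I | $I$ | $I+D$ |
| Type II | $(1-\delta)I+D$ | $(1+\delta)I$ |
| Tilted | $I-R$ | $I+D+R$ |

Every series has covariance $2I+D$. Any independent collection of type I and type II clusters satisfies (MIN-SP) and (MAX-VAR) and is $m$-dependent. Tilted clusters serve only as a device in the proof.

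### 5.2 The true probabilities

Let $k=\lfloor p^{\gamma/8}\rfloor$ and $u=\sqrt{2\log k}$. For independent standard normal variables $G_0,\dots,G_k$, put
$$
\pi(\alpha)=\mathbb P\Big(G_0\cos\alpha+\max_{1\le j\le k}G_j\sin\alpha>u\Big).
$$

**Lemma 5.2.** *For large $k$ and all $\alpha\in(0,\pi/2)$ with $0.5\le\sin^2\alpha\le0.55$,*
$$
k^{-1/3}\le\pi(\alpha)\le1/2,\qquad \pi'(\alpha)\ge c\,\pi(\alpha)\log k.
$$

Let $t=u\sqrt{2+\tau}$. On $k$ coordinates of a type I or type II cluster, the probability that $\max_jS_j>t$ is $\pi_{\rm I}=\pi(\alpha_{\rm I})$ or $\pi_{\rm II}=\pi(\alpha_{\rm II})$, where
$$
\sin^2\alpha_{\rm I}=\frac{1+\tau}{2+\tau},\qquad \sin^2\alpha_{\rm II}=\frac{1+\delta}{2+\tau}.
$$
By (5.1), $\alpha_{\rm II}-\alpha_{\rm I}\ge\delta/5$. Lemma 5.2 therefore gives $\pi_{\rm II}\ge\pi_{\rm I}(1+c\delta\log k)$.

Suppose that $0<\pi_0\le1/2$ and $\pi_0(1+z)\le\pi_1\le1$ with $z\ge0$, and let $r=\lceil1/\pi_0\rceil$. Since $(1-\pi_0)^r\ge1/8$ and $(1-\pi_1)/(1-\pi_0)\le1-\pi_0z$,
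$$
(1-\pi_0)^r-(1-\pi_1)^r\ge\tfrac18(1-e^{-z}). \tag{5.2}
$$
Taking $r=\lceil1/\pi_{\rm I}\rceil\le k$, we obtain
$$
g:=(1-\pi_{\rm I})^r-(1-\pi_{\rm II})^r\ge c_\gamma\min\{1,\varepsilon^{2/5}\log p\}\ge c_\gamma n^{-2/5}. \tag{5.3}
$$

### 5.3 Selecting coordinates

Let $H=\lfloor p^{1-\gamma/2}/2\rfloor$. The law in the theorem has the following independent components:

- $H$ blocks, each with $rk$ independent type I clusters of $k^2$ coordinates;
- $H$ blocks, each with $r$ independent type II clusters of $k$ coordinates;
- standard white noise in all remaining coordinates.

The blocks use at most $2Hk^4\le p$ coordinates.

**Lemma 5.3.** *Let $V\succeq I$ commute with $R$, and fix a sign. Given $k$ independent draws from $N(0,V)$ and auxiliary randomness, one can select a draw whose law is within $p^{-2}$ of $N(0,V\pm R)$ in total variation.*

Divide each type I block into $r$ pools of $k$ clusters. In each pool, apply the lemma to the common parts, with target $N(0,I-R)$. Then divide each selected cluster into $k$ pools of $k$ coordinates. In each of these pools, apply the lemma to the individual parts, with target $N(0,I+D+R)$. Use fresh auxiliary randomness for each selection.

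The first stage does not look at individual parts, so all the selected parts are independent. There are $Hr(k+1)\le p$ selections. Hence the joint law of the selected series is within $1/p$ of that of $H$ independent arrays, each consisting of $r$ independent tilted clusters of size $k$.

Let $A_h$ be the rectangle on which the selected coordinates of the $h$th type I block are at most $t$. Let $A_h'$ be the corresponding rectangle for all coordinates of the $h$th type II block. For every outcome of the selection,
$$
N(0,\Sigma)(A_h)-N(0,\Sigma)(A_h')=g. \tag{5.4}
$$

### 5.4 The bootstrap probabilities

**Jensen's inequality.** Let $B$ be any Borel set of pairs $(x,u)$, and attach independent variables $U_j$ to a cluster of size $k$. We claim that
$$
\mathbb P_{\rm tilted}\big((x_j,U_j)\in B\text{ for all }j\big)\le\mathbb P_{\rm II}\big((x_j,U_j)\in B\text{ for all }j\big). \tag{5.5}
$$
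Take independent vectors
$$
y\sim N(0,I-R),\qquad z\sim N(0,D+R-\delta I),\qquad e\sim N(0,(1+\delta)I),
$$
and put $b(x)=\mathbb P((x+e,U_1)\in B)$. In a tilted cluster, each coordinate receives its own copy of $z$. In a type II cluster, all coordinates receive the same copy. The two sides of (5.5) are therefore
$$
\mathbb E_y\big[(\mathbb E_z\,b(y+z))^k\big]\qquad\text{and}\qquad\mathbb E_{y,z}\big[b(y+z)^k\big],
$$
and the claim follows by convexity.

**Uniformity in the shared parameter.** Fix $\xi$. For an array $W$ of $rk$ pairs $(x,u)$, let
$$
\Psi_\vartheta(W)=\prod_{(x,u)\in W}\mathbf 1\{\psi(x,u,\xi,\vartheta)\le t\}.
$$
By (5.5) and the independence of clusters, $\mathbb E_{\rm tilted}\Psi_\vartheta\le\mathbb E_{\rm II}\Psi_\vartheta$ for every $\vartheta$.

On any $H$ arrays, Sauer's lemma allows at most $(Hrk+1)^v\le(2p)^v$ patterns of values of $\Psi_\vartheta$. For i.i.d. arrays, symmetrization and the maximal inequality for finitely many Rademacher sums give
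$$
\mathbb E\sup_\vartheta\Big|\frac1H\sum_{h=1}^H\Psi_\vartheta(W_h)-\mathbb E\Psi_\vartheta\Big|\le C\sqrt{\frac{v\log p}{H}}.
$$

Now let $W_h$ be the selected arrays and $W_h'$ the type II arrays, with their variables $U_j$ attached. Define
$$
Z=\sup_\vartheta\Big[\frac1H\sum_{h=1}^H\{\Psi_\vartheta(W_h)-\Psi_\vartheta(W_h')\}\Big]_+\in[0,1].
$$
The selection is independent of $\xi$ and the $U_j$. Replace the selected arrays by tilted ones, apply the last bound to both families, and use $nv\le p^{1-\gamma}$. This gives
$$
\mathbb EZ\le p^{-1}+Cn^{-1/2}p^{-\gamma/4}\sqrt{\log p}. \tag{5.6}
$$

**Conclusion.** Let $\mathcal F$ be generated by the data, all common and individual parts, and the selection randomness. The conditional law of $\tilde Y$ given $\mathcal F$ is its conditional law given the data, and the rectangles are $\mathcal F$-measurable. Whatever the value of $\theta$,
$$
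\frac1H\sum_{h=1}^H\big(\mathbf 1\{\tilde Y\in A_h\}-\mathbf 1\{\tilde Y\in A_h'\}\big)\le Z.
$$
Taking conditional expectations and using (5.4), we get $g-2\mu(\tilde Y)\le\mathbb E[Z\mid\mathcal F]$. By Markov's inequality, (5.3) and (5.6),
$$
\mathbb P\big(\mu(\tilde Y)<g/4\big)\le2\,\mathbb EZ/g\le p^{-\gamma/5}
$$
for large $n$. This proves Theorem 2.2(a). ∎

## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *Proc. COLT*.

Bong, H., Kuchibhotla, A. K. and Rinaldo, A. (2023). Dual induction CLT for high-dimensional $m$-dependent data. arXiv:2306.14299. Numbering refers to the version whose Section 3 treats the bootstrap.

Chang, J., Chen, X. and Wu, M. (2024). Central limit theorems for high dimensional dependent data. *Bernoulli* 30, 712–742.

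Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Chen, Z. and Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026a). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026b). High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623.

Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* 33, 2374–2425.

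Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31, 1660–1686.

Kojevnikov, D. and Song, K. (2021). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* 17, 1217–1241.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 169–187.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55, 703–708.

Paparoditis, E. and Politis, D. N. (2001). Tapered block bootstrap. *Biometrika* 88, 1105–1119.

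Parzen, E. (1957). On consistent estimates of the spectrum of a stationary time series. *Ann. Math. Statist.* 28, 329–348.

Politis, D. N. (2011). Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. *Econometric Theory* 27, 703–744.

Shao, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105, 218–235.

Tong, Y. L. (1989). Inequalities for a class of positively dependent random variables with a common marginal. *Ann. Statist.* 17, 429–435.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* 45, 1895–1919.

Zhang, X. and Cheng, G. (2014). Bootstrapping high dimensional time series. arXiv:1406.1037.

## Appendix A: Proof of Theorems

The upper bounds use the following comparison. The lower bounds do not.

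**Lemma A.1.** *If $\Sigma\succeq I$, $\max_j\Sigma_{jj}\le12$ and $\Sigma'\succeq0$, then*
$$
\sup_{A\in\mathcal R_p}|N(0,\Sigma)(A)-N(0,\Sigma')(A)|\le C\|\Sigma-\Sigma'\|_\infty\log p.
$$

### A.1 Proof of Theorems 2.2(b) and 2.3(b)

We may assume that $\varepsilon$ is below a small constant, since the bounds are otherwise trivial.

**Tapered blocks.** Let $\ell\ge m^{3/2}$ be an integer. Put $b_i=\sqrt{2/(\ell+1)}\sin(\pi i/(\ell+1))$ for $1\le i\le\ell$, and $b_i=0$ otherwise. The numbers $\rho_h=\sum_ib_ib_{i+h}$ satisfy $\rho_0=1$ and $\rho_1=\cos(\pi/(\ell+1))$. Since $2(1-\rho_h)=\sum_i(b_{i+h}-b_i)^2$, the triangle inequality gives $0\le1-\rho_h\le Ch^2/\ell^2$.

With $d=\lfloor n/(\ell+m)\rfloor$, the vectors
$$
Z_a=\sum_{i=1}^\ell b_iX_{(a-1)(\ell+m)+i},\qquad a=1,\dots,d,
$$
are i.i.d. Gaussian with covariance $\Sigma_\ell=\sum_h\rho_h\Gamma(h)$. Put $\hat\Sigma_\ell=d^{-1}\sum_aZ_aZ_a^\top$. If $\ell\log p\le cn$, then
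$$
\|\Sigma_\ell-\Sigma\|_\infty\le C\Big(\frac{m^3}{\ell^2}+\frac{m^2}n\Big),\qquad \|\hat\Sigma_\ell-\Sigma_\ell\|_\infty\le C\sqrt{\frac{\ell\log p}n}. \tag{A.1}
$$
The first bound uses $\|\Gamma(h)\|_\infty\le4$, and shows that $\Sigma_\ell$ has bounded diagonal. The second then holds with probability at least $1-p^{-2}$, by Bernstein's inequality and a union bound.

For Theorem 2.2(b), take $\ell=\lceil m^{3/2}\varepsilon^{-1/5}\rceil$ and $\tilde Y=d^{-1/2}\sum_a\xi_aZ_a$, with independent standard normal $\xi_a$. By (A.1) and (2.1), $\|\hat\Sigma_\ell-\Sigma\|_\infty\le C\varepsilon^{2/5}$. Apply Lemma A.1.

**Removing the bias.** For $0\le h\le m$, let $\hat\Gamma(h)$ be the average of $X_{i+h}X_i^\top$ over $i\le n-m$ with $i\equiv1\pmod{2m+1}$. Put $\hat\Gamma(-h)=\hat\Gamma(h)^\top$. These are averages of independent terms. Thus $\max_h\|\hat\Gamma(h)-\Gamma(h)\|_\infty\le C\sqrt{m\log p/n}$ with probability at least $1-p^{-2}$.

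Take $\ell=\lceil m^{3/2}\rceil$ and define
$$
\hat\Sigma=\hat\Sigma_\ell+\sum_{|h|\le m}\big(1-|h|/n-\rho_h\big)\hat\Gamma(h). \tag{A.2}
$$
This estimator is unbiased, and the absolute values of the coefficients in the sum add up to at most $C$. Hence $\|\hat\Sigma-\Sigma\|_\infty\le C\sqrt\varepsilon$.

Following BKR, let $\tilde\Sigma$ be a positive semidefinite matrix nearest to $\hat\Sigma$ in $\|\cdot\|_\infty$, and draw $\tilde Y\sim N(0,\tilde\Sigma)$. Then $\|\tilde\Sigma-\Sigma\|_\infty\le2\|\hat\Sigma-\Sigma\|_\infty$, and Lemma A.1 applies. ∎

### A.2 Proof of Theorem 2.3(a)

Let $k=\lfloor\sqrt p\rfloor$ and $\delta=a\min\{1,\sqrt\varepsilon\}$, with $a\le1$ a small constant. For $J\subset\{1,\dots,p\}$, let $P_J$ have independent coordinates, with spectral density $1+\zeta+\delta F_M$ on $J$ and $1+\zeta$ elsewhere. These laws belong to $\mathcal G_{m,p}$.

A random set of size $2k$ meets a fixed one in at least $k$ points with probability at most $\binom{2k}k(2k/p)^k\le(8/\sqrt p)^k$. A greedy choice therefore gives at least $(\sqrt p/8)^k$ sets of size $2k$ with pairwise intersections smaller than $k$.

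Embed the covariance matrices of each series in circulants of order $n+m$, as in Section B.1. Let $\omega_l\in(-\pi,\pi]$ be the Fourier frequencies. Data processing and Lemma 5.1 give
$$
\begin{aligned}
\mathrm{KL}(P_J\|P_\emptyset)&\le\frac{k\delta^2}2\sum_l\Big(\frac{F_M(\omega_l)}{1+\zeta(\omega_l)}\Big)^2\\
&\le Ck\delta^2\sum_l\big(1+\min\{m,m^3\omega_l^2\}\big)^{-2}\\
&\le Ck\delta^2nm^{-3/2}\le Ca^2k\log p.
\end{aligned}
$$
For small $a$, Fano's inequality shows that every estimator of $J$ errs with probability at least $1/2$ for some $J$ in the family.

For distinct $J,J'$ in the family, choose $k$ coordinates in $J\setminus J'$. On these, $S_j$ has variance $1+\tau$ under $P_{J'}$. Under $P_J$ its variance is at least $1+\tau+\delta(1-m/n)$, because the Fourier coefficients of $F_M$ are non-negative and sum to one. The ratio of the variances is at least $1+\delta/4$.

Write $\bar\Phi=1-\Phi$ and choose $u$ with $\bar\Phi(u)=1/k$. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing,
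$$
\bar\Phi\big(u/\sqrt{1+\delta/4}\big)\ge k^{-1}(1+c\delta\log p).
$$
By (5.2), the two laws of $S$ differ on a rectangle by at least $c\min\{1,\delta\log p\}$. A bootstrap whose error is less than half this amount identifies $J$, which proves the claim. ∎

### A.3 Proof of Theorem 3.1(a)

Let $K\ge6400$ be a large integer, $r=Kn$ and $s=\lfloor p/r\rfloor$. Let $L$ be the $n\times n$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. It is the covariance matrix of differenced white noise. Its eigenvalues satisfy
$$
4\ge4\sin^2\frac{\pi l}{2(n+1)}\ge\frac{4l^2}{(n+1)^2},\qquad l=1,\dots,n.
$$
Take $r$ independent clusters $x_{aj}=y_a+e_{aj}$, $j\le s$, with $y_a\sim N(0,L)$ and $e_{aj}\sim N(0,I)$. Fill the other coordinates with independent white noise. This law belongs to $\mathcal G_{1,p}$. Distinct coordinates of $S$ in one cluster have correlation $2/(n+2)$.

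Use the convention $\operatorname{sgn}0=1$, and define
$$
\sigma_{aj}(w)=\operatorname{sgn}\langle w,x_{aj}\rangle,\qquad \bar\sigma_a(w)=\frac1s\sum_j\sigma_{aj}(w),\qquad h_a(w)=2\Phi(\langle w,y_a\rangle)-1.
$$
Let $G$ be the $r\times n$ matrix with rows $x_{a1}^\top$.

**Uniform estimates.** With probability at least $1-e^{-n}$, every unit vector $w$ satisfies
$$
\sum_a\{\bar\sigma_a(w)-h_a(w)\}^2\le Cr/s,\qquad \sum_ah_a(w)^2\ge c\,r\,w^\top Lw, \tag{A.3}
$$
$$
\|Gw\|_1\ge r/4,\qquad \|Gw\|_2\le5\sqrt r. \tag{A.4}
$$

To prove this, we use a standard inequality. For independent points $W_i$, fixed weights $\lambda_i$ and a class $\mathcal B$ of VC dimension at most $V$,
$$
\mathbb P\Big(\sup_{B\in\mathcal B}\Big|\sum_i\lambda_i\{\mathbf 1_B(W_i)-\mathbb P(W_i\in B)\}\Big|>(C\sqrt V+z)\|\lambda\|_2\Big)\le e^{-2z^2}. \tag{A.5}
$$
It follows from symmetrization, chaining with the uniform entropy bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4), and the bounded differences inequality.

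Given the $y_a$, the series $x_{aj}$ are independent and $\sigma_{aj}(w)$ has mean $h_a(w)$. For a unit vector $b\in\mathbb R^r$, apply (A.5) to half-spaces, with weights $2b_a/s$ and $z=\sqrt{2r}$. A union bound over a $1/2$-net of at most $5^r$ vectors $b$ gives the first part of (A.3).

Next apply (A.5), with equal weights, to the sets $\{x:|\langle w,x\rangle|\ge t\}$, which have VC dimension at most $Cn$. Since $\mathbb P(|N(0,1)|\ge1/2)>0.6$, the following hold for large $K$, simultaneously for all unit $w$:

- at least half of the indices $a$ have $|\langle w,y_a\rangle|\ge\frac12(w^\top Lw)^{1/2}$;
- at least half have $|\langle w,x_{a1}\rangle|\ge\frac12$.

These give the second part of (A.3) and the first part of (A.4). The last bound follows from $I+L\preceq5I$ and the usual operator norm bound for a Gaussian matrix. The total failure probability is at most $Ce^{-cr}\le e^{-n}$.

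Fix data satisfying (A.3) and (A.4). Write $\mathbb E^*$ for bootstrap expectation, and assume that $\mu=\mu(\tilde Y)\le1/4$. By monotone limits, $\mu$ also controls products of arbitrary intervals. In particular, $w=0$ has bootstrap probability at most $\mu$. Normalize $w$ when it is non-zero. The $\sigma_{aj}(w)$ are the signs of the coordinates of $\tilde Y$, and positive factors do not change them.

**The weights have low frequency.** Two signs agree on a union of two quadrants. So the bootstrap expectation of their product is within $4\mu$ of its value for $S$. Within a cluster that value is $\frac2\pi\arcsin\frac2{n+2}\le2/n$. Therefore $\mathbb E^*\bar\sigma_a^2\le1/s+4\mu+2/n$.

By (A.3) and Markov's inequality, with bootstrap probability at least $1/2$,
$$
w\ne0\quad\text{and}\quad w^\top Lw\le\eta^2:=C(\mu+1/s+1/n). \tag{A.6}
$$
Let $V$ be spanned by the eigenvectors of $L$ with eigenvalue at most $1600\eta^2$. Its dimension satisfies $d\le\min\{n,40n\eta\}$. On (A.6), the projection $w_V$ of $w$ onto $V$ satisfies $\|w-w_V\|_2\le1/40$.

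**Low frequency creates spurious correlations.** Put $\sigma=(\sigma_{a1}(w))_{a\le r}$, and let $\Pi$ be the orthogonal projection onto $GV\subset\mathbb R^r$. On (A.6), the bounds (A.4) give
$$
\langle\sigma,Gw_V\rangle\ge\|Gw\|_1-5r/40\ge r/8,
$$
and hence $\|\Pi\sigma\|_2^2\ge r/1600$.

Different clusters are independent, so $\mathbb E^*\sigma\sigma^\top=I+E$ with $\|E\|_\infty\le4\mu$. It follows that
$$
r/3200\le\operatorname{tr}\{\Pi(I+E)\}\le d+4\mu r\sqrt d.
$$
Since $d\le n\le r/6400$, we obtain $\mu\sqrt d\ge c$.

The bound $d\le n$ now gives $\mu\ge cn^{-1/2}$, so the term $1/n$ in (A.6) can be absorbed. The bound $d\le40n\eta$ then gives $\mu^4n^2(\mu+1/s)\ge c$. Thus
$$
\mu\ge c\min\{n^{-2/5},s^{1/4}n^{-1/2}\}\ge c\,r_{n,p}.\qquad∎
$$

### A.4 Proof of Theorem 3.1(b)

Let $\mathcal K$ be the closed cone of positive semidefinite matrices with range in the span of the data. Choose $\tilde\Sigma\in\mathcal K$ nearest in $\|\cdot\|_\infty$ to the estimator (A.2), and draw $\tilde Y\sim N(0,\tilde\Sigma)$. This is a weighted bootstrap. For any $\Sigma^\dagger\in\mathcal K$,
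$$
\|\tilde\Sigma-\Sigma\|_\infty\le2\|\hat\Sigma-\Sigma\|_\infty+\|\Sigma^\dagger-\Sigma\|_\infty.
$$
As before, we may assume that $\varepsilon$ is small. It suffices to find $\Sigma^\dagger\in\mathcal K$, possibly depending on the unknown law, with error at most $Cr_{n,p}\sqrt{\log p}$. For $p\ge n^{7/5}$, the tapered estimator used for Theorem 2.2(b) works. Assume that $p<n^{7/5}$.

**Splitting the sample.** Let $\ell=\lceil K'\sqrt{p/n}\rceil$, with $K'$ a large constant, and put $\beta=(1-1/n)/\rho_1-1$. For large $n$,
$$
0<\beta\le Cn/(K'^2p).
$$
Form tapered block sums from the first half of the sample and multiply them by $\sqrt{1+\beta}$. This gives i.i.d. vectors $Z_1,\dots,Z_d$, with $d\ge cn/\ell$ and covariance exactly $\Sigma+\beta\Gamma(0)$.

Let $W$ be the matrix with the $N=\lfloor n/5\rfloor$ rows $X_n^\top,X_{n-2}^\top,\dots$. Its rows are i.i.d. $N(0,\Gamma(0))$ and independent of the $Z_i$.

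Change basis so that $\Gamma(0)=I$ and $\Sigma=\Lambda=\operatorname{diag}(\lambda_i)$. The condition $f(\pi)\succeq0$ gives $\lambda_i\le2$. Computing the trace in the original basis gives
$$
\sum_i\lambda_i^{-1}=\operatorname{tr}\{\Sigma^{-1}\Gamma(0)\}\le4p.
$$
The original coordinates are now linear forms of norm at most $2$. By polarization and a union bound, it suffices to prove that, for each fixed unit vector $a$,
$$
|a^\top(\Sigma^\dagger-\Lambda)a|\le C\sqrt{\log p/d} \tag{A.7}
$$
with probability at least $1-Cp^{-4}$. All estimates below hold with this probability.

**Construction.** Let $T=\{i:\lambda_i<\beta\}$ and let $J$ be its complement. For large $K'$, $|T|\le4p\beta\le N/4$. Put $\bar\Lambda=\Lambda+\beta I$, and obtain $\Lambda'$ from $\Lambda$ by subtracting $\beta$ from the diagonal entries in $J$. The diagonal matrix $B=\bar\Lambda^{1/2}-\Lambda'^{1/2}$ has $B_{ii}^2\le4\beta^2/(\lambda_i+\beta)$. Hence
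$$
\|B\|_{\rm op}^2\le4\beta,\qquad\operatorname{tr}B^2\le16\beta^2p.
$$

Let $W_T,W_J$ be the corresponding column blocks of $W$. Let $\Pi$ project onto the orthogonal complement of the column space of $W_T$, and put $N'=N-|T|$. Define
$$
Pz=W^\top\Big\{W_T(W_T^\top W_T)^{-1}z_T+\frac{\Pi W_Jz_J}{N'}\Big\},\qquad \Omega=\operatorname{diag}\Big((W_T^\top W_T)^{-1},\frac{I_J}{N'}\Big).
$$
The smallest singular value of $W_T$ is at least $\sqrt N/4$, so $\|\Omega\|_{\rm op}\le C/n$. Thus, for large $K'$,
$$
\kappa:=\operatorname{tr}(B^2\Omega)\le C\beta^2p/n\le\beta.
$$
With $Q=I-PB\bar\Lambda^{-1/2}$, set
$$
\Sigma^\dagger=\frac1d\sum_{i=1}^d(QZ_i)(QZ_i)^\top+(\beta-\kappa)\frac{W^\top\Pi W}{N'}.
$$
Each $Z_i$ and the range of $P$ lie in the span of the data, so $\Sigma^\dagger\in\mathcal K$.

**Accuracy.** Put $y=P^\top a-a$. Then
$$
a^\top Q\bar\Lambda Q^\top a=\|\Lambda'^{1/2}a-By\|_2^2,
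$$
$$
y_T=(W_T^\top W_T)^{-1}W_T^\top W_Ja_J,\qquad y_J=W_J^\top\Pi W_Ja_J/N'-a_J.
$$
If $a_J=0$, then $y=0$ and (A.7) is a chi-squared tail bound. Otherwise put $b=a_J/\|a_J\|_2$ and condition on $W_T$. By rotational invariance we can write
$$
W_J^\top\Pi W_Jb=\chi^2b+\chi(I-bb^\top)g,
$$
where $\chi^2\sim\chi^2_{N'}$, $g\sim N(0,I_J)$ and $y_T$ are independent.

The vector $y^0=(y_T,\|a_J\|_2\,g/\sqrt{N'})$ has law $N(0,\|a_J\|_2^2\Omega)$, and
$$
y_J-y_J^0=\Big(\frac\chi{\sqrt{N'}}-1\Big)y_J^0+\Big(\frac{\chi^2}{N'}-1-\frac{\chi\langle b,g\rangle}{N'}\Big)a_J.
$$
Both scalar coefficients are $O(\eta)$, where $\eta=\sqrt{\log p/n}$.

The norm $\|\Lambda'^{1/2}a-By^0\|_2$ is a $C/\sqrt n$-Lipschitz function of a standard Gaussian vector. Its mean square is $a^\top\Lambda'a+\kappa\|a_J\|_2^2\le2$. By Gaussian concentration, it is within $C\eta$ of its root mean square. In particular $\|By^0\|_2\le C$, and so $\|B(y-y^0)\|_2\le C\eta$. Therefore
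$$
a^\top Q\bar\Lambda Q^\top a=a^\top\Lambda'a+\kappa\|a_J\|_2^2+O(\eta).
$$

Given $W$, the first term of $a^\top\Sigma^\dagger a$ is this quantity times a $\chi_d^2/d$ variable, which is $1+O(\sqrt{\log p/d})$. The second term is $(\beta-\kappa)\|a_J\|_2^2\chi^2/N'$. Since $a^\top\Lambda'a+\beta\|a_J\|_2^2=a^\top\Lambda a$, we obtain (A.7). Finally, $d^{-1/2}\le Cp^{1/4}n^{-3/4}$, and Lemma A.1 completes the proof. ∎

## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 5.1

For an integer $N\ge2$,
$$
1-F_N(\omega)=N^{-2}\sum_{a,b=1}^N\{1-\cos((a-b)\omega)\}.
$$
This is at least $cN^2\omega^2$ when $N|\omega|\le\pi$. For $\pi/N\le|\omega|\le\pi$, we have $F_N(\omega)\le\{N\sin(\pi/(2N))\}^{-2}\le1/2$. Hence $1-F_{M+1}(\omega)\ge c\min\{1,m^2\omega^2\}$, which gives the second inequality. The first follows because $F_M(\omega)\ge\cos1$ for $|\omega|\le1/M$.

The Fourier coefficients $\hat\zeta(h)$ sum to zero and have modulus at most $2$. Therefore
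$$
\tau=-n^{-1}\sum_{|h|\le m}|h|\hat\zeta(h)\le4m^2/n.
$$

The matrix $D$ is a principal submatrix of the circulant of order $n+m$ with eigenvalues $\zeta(2\pi l/(n+m))$. If $\zeta(\omega)<\delta\le c_0$, then $|\omega|<\sqrt{\delta/c_0}\,m^{-3/2}$. Counting these frequencies and applying Cauchy interlacing proves the last claim. ∎

### B.2 Proof of Lemma 5.2

Put $G_*=\max_{1\le j\le k}G_j$ and $T=(u-G_*\sin\alpha)/\cos\alpha$. With $\varphi$ the standard normal density,
$$
\pi(\alpha)=\mathbb E\bar\Phi(T),\qquad\pi'(\alpha)=\frac{\mathbb E[\varphi(T)(G_*-u\sin\alpha)]}{\cos^2\alpha}.
$$
Let $E=\{0.9u\le G_*\le1.2u\}$. For large $k$,
$$
\mathbb P(G_*>1.2u)\le k^{-0.44},\qquad\mathbb P(G_*<0.9u)\le e^{-k\bar\Phi(0.9u)}\le k^{-4}.
$$
On $E$ we have $0.1u\le T\le0.55u$. Since $\bar\Phi(0.55u)=k^{-0.3025+o(1)}$, it follows that $k^{-1/3}\le\pi(\alpha)\le1/2$ and $\mathbb E[\bar\Phi(T);E]\ge\pi(\alpha)/2$.

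On $E$ we also have $G_*-u\sin\alpha\ge0.15u$ and $\varphi(T)\ge T\bar\Phi(T)$. Thus $E$ contributes at least $cu^2\pi(\alpha)$ to the derivative. The event $G_*>1.2u$ contributes a non-negative amount. By Cauchy–Schwarz, the event $G_*<0.9u$ contributes at least $-Cuk^{-2}$, which is negligible. ∎

### B.3 Proof of Lemma 5.3

Let $P=N(0,V)$, $P'=N(0,V\pm R)$ and $\lambda=dP'/dP$. Let $s_i$ be the eigenvalues of $\pm V^{-1}R$. By (5.1), $|s_i|\le1/(2q)$ and $\sum_is_i^2\le q^{-2}\log p$. Direct integration, with $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, gives
$$
\mathbb E_P\lambda^q=\prod_i(1+s_i)^{-(q-1)/2}\{1-(q-1)s_i\}^{-1/2}\le\exp\Big(q^2\sum_is_i^2\Big)\le p.
$$
With $T=p^{\gamma/16}$, we obtain $P'(\lambda>T)\le T^{1-q}p=p^{-3}$.

Accept each draw independently with probability $\lambda\mathbf 1\{\lambda\le T\}/T$. Select the first accepted draw, or the first draw if none is accepted. Given that some draw is accepted, the selected one has law $P'(\cdot\mid\lambda\le T)$. The probability that none is accepted is at most $e^{-k/(2T)}\le p^{-3}$ for large $p$. The total variation error is therefore at most $2p^{-3}\le p^{-2}$. ∎

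### B.4 Proof of Lemma A.1

We use the Gaussian comparison of Chernozhukov, Chetverikov, Kato and Koike (2026b, Lemma 12). For correlation matrices $T,T'$ with $\max_{j\ne k}|T_{jk}|\le1-c_T$, it bounds the rectangle distance between $N(0,T)$ and $N(0,T')$ by $C\|T-T'\|_\infty\log(ep)/c_T$.

We may assume that $\Delta=\|\Sigma-\Sigma'\|_\infty\le1/2$. The correlation matrices $T,T'$ of $\Sigma,\Sigma'$ then differ entrywise by at most $C\Delta$, and we can take $c_T=1/12$. The marginal standard deviations differ by factors $e^{s_j}$ with $|s_j|\le C\Delta$. It remains to bound the effect of these factors.

Let $\Psi(b)$ be the $N(0,T)$ probability of a rectangle, as a function of its at most $2p$ finite endpoints $b_l$. We have $|\partial_l\Psi|\le\varphi(b_l)$, and the inequality of Nazarov (2003) gives $\sum_l|\partial_l\Psi|\le C\sqrt{\log p}$. Splitting the endpoints at $|b_l|=2\sqrt{\log p}$ yields
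$$
\sum_l|b_l\,\partial_l\Psi|\le C\log p.
$$
Integrating along the rescaling changes $\Psi$ by at most $C\Delta\log p$. ∎

Using Theorem 1.1 of Fang and Koike (2021) in place of this lemma gives all our upper bounds with one additional factor $\log n$.
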